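# The Price of Heavy Tails in Block-Compressed Hidden Markov Models: A Logarithmic Gap for Location–Scale Likelihood Summaries

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Block-compressed samplers for Hidden Markov Models (HMMs) rely on the fact that two precomputed sums determine the Gaussian likelihood of a block. Mahmud and Schliep left open whether outlier-resistant emissions, such as Student's t or mixtures, allow anything similar. Classical theorems exclude exact summaries of fixed size but give no rate for approximate ones.

**Results:** Let $f$ be any continuous positive density on the line whose logarithm is not a polynomial, and let location and scale range over a fixed rectangle. Consider continuous summaries that give the log-likelihood ratios of every block of $n$ observations to a fixed additive error. They need at least $c\log n$ numbers for infinitely many $n$, with $c>0$ independent of $f$, and at least $(\frac12-o(1))\log n/\log\log\log n$ for all large $n$. Both orders are best possible. For Student's t the optimum is $(2/\log R+o(1))\log n$, where $R$ is an explicit conformal modulus. For deterministic schemes with $O(\log n)$-bit cells, a constant number of memory reads per likelihood requires $n^{\Omega(1)}$ cells for every such $f$.

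**Conclusions:** In this worst-case sense, a location–scale family with summaries of size $o(\log n)$ has exact summaries of constant size. Among all the other families, Student's t has the optimal order.

## Background

Compressing a sequence into blocks saves time only if a block can be processed without reading its observations. Mahmud and Schliep [1] accelerate forward-backward Gibbs sampling for copy number data by holding the hidden state constant within each block. They store the sum and the sum of squares of each block before sampling starts. These give its Gaussian likelihood in constant time for whatever mean and variance the sampler later visits. Wavelet compression [2] uses the same device.

Copy number data contain outliers, which motivates robust emission models [3]. In their discussion of outliers, the authors of [1] name mixtures and Student's t as better choices, but see no way to keep constant-time block likelihoods for them. This article determines how far that part of their method extends.

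For exact summaries the answer is classical. Under regularity assumptions, sufficient statistics of fixed dimension exist only in exponential families [4,5]. When both location and scale are unknown, the log-density must be a polynomial [6]. A sampler tolerates small errors, however, and these theorems leave room for approximate summaries whose size grows arbitrarily slowly.

The closest quantitative results concern different guarantees. Huggins, Adams and Broderick [7] construct polynomial approximate sufficient statistics for generalized linear models, with error exponentially small in the degree on a bounded range. These are upper bounds. Hayashi and Tan [8] show that the optimal code length is about $\frac d2\log n$ in a regular $d$-parameter model, with error averaged over data drawn from that model. Blocks cut out by a compression algorithm need not be such samples, and they are evaluated under every state. We therefore require accuracy for every block and parameter value. We know of no earlier lower bound on the growth rate in this setting that covers all non-polynomial log-densities.

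For continuous positive location–scale densities, this article

- proves that summaries have either constant size or size not $o(\log n)$, with no smoothness or tail assumption,
- finds the optimal size for Student's t, including the leading constant,
- shows by an example that the optimal lower bound for *all* large $n$ has order $\log n/\log\log\log n$, and
- shows that deterministic constant-time evaluation requires polynomial storage unless the log-density is a polynomial.

## Methods

### Emissions and Block Summaries

Throughout, $f$ is a continuous positive density on $\mathbb R$ and $\rho=-\log f$. A state with parameter $\theta=(\mu,\sigma)$ emits from $\sigma^{-1}f((x-\mu)/\sigma)$. Parameters lie in a compact rectangle $\Theta\subset\mathbb R\times(0,\infty)$ with nonempty interior. After a change of units, $\theta_0=(0,1)$ is an interior point. Fix $0<h\le\frac12$ with
$$[0,h]\times[e^{-2h},e^{2h}]\subset\Theta .$$
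Put $G(x,\theta)=\rho((x-\mu)/\sigma)$. A block $o\in\mathbb R^n$ has log-likelihood ratio
$$L_o(\theta)=-\sum_{j=1}^n\big(G(o_j,\theta)-G(o_j,\theta_0)\big)-n\log\sigma .$$

Fix $\varepsilon>0$. A *summary of size $k$* is a continuous map $S:\mathbb R^n\to\mathbb R^k$ such that some function of $(S(o),\theta)$ is within $\varepsilon$ of $L_o(\theta)$ for all $o$ and all $\theta\in\Theta$. The summary need not consist of sums, and the decoding function is arbitrary. Let $\kappa(n)$ be the least size of a summary. If $\rho$ is a polynomial of degree $d$, power sums give $\kappa(n)\le d$.

**Remark 1** Sampling already requires a summary. Suppose $S(o)$ allows the state of one block to be sampled within total variation $\frac14$ in every symmetric two-state HMM with emissions $\theta,\theta_0$ and any initial distribution. The posterior log-odds are $L_o(\theta)-y$, where the initial distribution makes $y$ arbitrary. For two blocks with the same $S$, take $y$ midway between their values of $L$. This shows that the values differ by at most $2\log3$, so $S$ is a summary with $\varepsilon=\log3$.

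### Summaries and Low Rank

An *approximant of rank $k$* is a sum $\sum_{i\le k}u_i(x)v_i(\theta)$ with continuous real factors. Let $e_k(J)$ be the infimum of the uniform errors of such approximants to $G$ on $J\times\Theta$. Put $e_k=\sup_X e_k([-X,X])\in[0,\infty]$.

An approximant on $\mathbb R\times\Theta$ with error at most $\varepsilon/(2n)$ gives $\kappa(n)\le k$, since we can store the sums $\sum_j u_i(o_j)$. The first lemma contains a converse. It combines the Borsuk–Ulam argument for nonlinear widths [9] with maximal-volume approximation [10]. All lemmas and theorems are proved in the Appendix.

**Lemma 1.** *(a) If $\kappa(n)\le k$ and $n\ge10(k+1)^2$, then $e_{k+2}\le4(k+1)^2\varepsilon/n$.*

*(b) Let $\lambda_0,\dots,\lambda_k$ be complex measures on $\Theta$ of total variation at most 1. There are $q_j\in\mathbb C$ with $\sum_j|q_j|=1$ and*
$$\sup_{x\in\mathbb R}\Big|\sum_jq_j\int G(x,\theta)\,d\lambda_j(\theta)\Big|\le e_k .$$

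### Location Against Scale

We attach to $\rho$ a function $W(u)$ that measures its content at frequencies near $e^u$. For a polynomial $Q$, let $\|Q\|$ be the sum of the absolute values of its coefficients. Let $Z_\tau$ be the shift $(Z_\tau W)(u)=W(u+\tau)$.

**Lemma 2.** *Suppose $\rho$ is not a polynomial and some $e_k$ is finite. There are constants $C,r>0$ and a function $W:\mathbb R\to\mathbb C$, not identically zero, with $|W(u)|\le Ce^{r|u|}$, such that for each $k\ge1$ with $e_k\le1$:*

*(a) $\sup|Q(Z_{h/k})W|\le Ce_k$ for some $Q$ of degree at most $k$ with $\|Q\|=1$;*

*(b) $|W(u)|\le Ce^{2u}\sqrt{e_k}$ whenever $e^u\ge2\pi k/h^2$.*

Part (b) makes $W$ small at high frequencies. The recurrence in (a) carries this smallness to lower frequencies, by the following variant of the argument for Turán's first main theorem [11].

**Lemma 3.** *Let $W(u)=O(e^{r|u|})$. Let $\tau>0$ and an integer $D\ge2$ satisfy $e^{r\tau}(1-1/D)<1$. If $\sup|Q(Z_\tau)W|\le\eta$, where $\|Q\|=1$, $\deg Q\le k$ and $k\ge1$, then for all $u$*
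$$|W(u)|\le(48D)^k\Big(\eta+\max_{Dk\le j\le(D+1)k}|W(u+j\tau)|\Big).$$

## Results

### A Gap for Every Emission Density

Put $A=4\log(48\lceil1/h\rceil)$. This constant does not depend on $f$.

**Theorem 1.** *Suppose $\rho$ is not a polynomial. Then:*

*(a) $\displaystyle\limsup_{n\to\infty}\frac{\kappa(n)}{\log n}\ge\frac1A$.*

*(b) $\displaystyle\liminf_{n\to\infty}\frac{\kappa(n)\log\log\log n}{\log n}\ge\frac12$.*

*(c) If $S$ is instead an arbitrary map into bit strings, with the same decoding guarantee, it needs $(\frac1{4A}-o(1))\log^2n$ bits along an infinite sequence of $n$.*

**Remark 2** The theorem covers every $f$ with $\rho(x)=o(x^2)$, including the Student, Laplace, logistic and Huber densities. It also covers every finite Gaussian mixture that is not itself Gaussian.

### Student's t

For $\nu>0$ degrees of freedom, use the complex parameter $z=\mu+i\sqrt\nu\,\sigma$, as is standard for the Cauchy family [12]. Then
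$$G(x,\theta)=(\nu+1)\log|x-z|+\text{a function of }\theta .$$
Let $E$ be the image of $\Theta$ in the upper half-plane $\mathbb H$. Define $R=R(E)$ by requiring $\mathbb H\setminus E$ to be conformally equivalent to the annulus with radii $1$ and $R$.

**Theorem 2.** *For Student's t, $\displaystyle\lim_{n\to\infty}\frac{\kappa(n)}{\log n}=\frac2{\log R}$.*

So the order in Theorem 1(a) is optimal. For $\Theta=[-h,h]\times[e^{-2h},e^{2h}]$, comparison with discs gives $\log R=\log(1/h)+O(1)$. As $h\to0$, the constants in the two theorems differ by a factor $8+o(1)$.

**Remark 3** A simple summary has the same order. Let $b_\zeta(z)=(z-\zeta)/(z-\bar\zeta)$ for $\zeta\in E$, so that $|b_\zeta|=1$ on $\mathbb R$. Direct computation gives
$$1-\frac{b_\zeta(z)}{b_\zeta(x)}=\frac{(\zeta-\bar\zeta)(x-z)}{(x-\zeta)(z-\bar\zeta)}. \tag{1}$$
With the moments $M_p=\sum_jb_\zeta(o_j)^{-p}$, it follows that
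$$\sum_j\log\Big|\frac{o_j-z}{o_j-\zeta}\Big|=n\log\Big|\frac{z-\bar\zeta}{\zeta-\bar\zeta}\Big|-\operatorname{Re}\sum_{p\ge1}\frac{M_p\,b_\zeta(z)^p}{p}. \tag{2}$$
Here $|M_p|\le n$ however large the outliers are, and $\max_E|b_\zeta|<1$. Rounding $O(\log n)$ moments to $O(\log n)$ bits each shows that the order in Theorem 1(c) is also optimal.

**Remark 4** Consider $T$ observations in $T'$ fixed blocks, and $N$ states with Student parameters in $\Theta$. Truncating (2) after $m=O(\log(T/\varepsilon))$ terms changes the log-weight of every block-constant path by at most $\varepsilon$. The joint posterior of parameters and block-constant paths therefore changes by a factor within $e^{\pm2\varepsilon}$. After $O(Tm)$ preprocessing, a forward-backward pass costs $O(T'(N^2+Nm))$ arithmetic operations.

### The Triple Logarithm Is Necessary

**Theorem 3.** *For every $\delta>0$ there is a continuous density $f$, within a factor $e^{\pm\delta}$ of the standard Gaussian and with non-polynomial $\rho$, such that $\kappa(n)\le44\log n/\log\log\log n$ for infinitely many $n$.*

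### Constant Time

A large summary might still be quick to query. We use the cell-probe model [13]. A *scheme* stores a block, after arbitrary preprocessing, in $s$ cells of at most $w\log_2n$ bits. Given $\theta\in\Theta$, it reads at most $t$ cells, deterministically and adaptively, and returns $L_o(\theta)$ within $\varepsilon$. For polynomial $\rho$ and bounded observations, constant $s,t,w$ suffice.

**Theorem 4.** *(a) Suppose $\rho$ is not a polynomial, and fix positive integers $t,w$. There are $X,c>0$ such that, for all large $n$, every scheme for blocks in $[-X,X]^n$ has $s\ge c\,n^{1/(12wt^2)}$.*

*(b) For Student's t and any $0<\alpha\le1$, there is a scheme for all of $\mathbb R^n$ with $s=O(n^\alpha)$, $t=O(1/\alpha)$ and $w=O(1)$.*

## Discussion

### Location vs. Scale

Theorem 1 needs both parameters to be unknown. With known scale, $\rho(x)=x^2/2+\cos x+\text{const}$ has an exact summary of size three. With known location, the Laplace density has one of size one. A qualitative relative of this obstruction is Goodman's observation that the infinite-dimensional irreducible unitary representations of the affine group have no nonzero entire vectors [14]. Our proof does not use that result, and it assumes only low rank.

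### Worst-Case vs. Typical Blocks

The lower bounds concern worst-case blocks, so they do not conflict with [8]. A vanishing fraction of contamination is enough, however. If all but $\lceil\sqrt n\,\rceil$ observations are fixed in advance, a summary still yields a summary of the remaining ones. Parts (a) and (b) of Theorem 1 then hold with their constants halved.

### Open Cases

The storage exponent for $t$ reads under Student's t lies between orders $1/t^2$ and $1/t$, and we do not determine it. For Gaussian mixtures we prove lower bounds only. Remark 4 concerns the cost of a pass and the target distribution. It says nothing about mixing, or about the error of holding states constant within blocks.

## Conclusions

Among continuous positive location–scale densities, the constant-size, constant-time block likelihood of [1] extends exactly to those with polynomial logarithm, even when a fixed additive error is allowed. None of these has tails heavier than Gaussian. Every other density needs summaries of logarithmic size for infinitely many block lengths, and Student's t attains that order with an explicit summary.

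## Appendix

Constants $c,C>0$ may change from line to line. Put
$$K(x,\theta)=G(x,\theta)-G(x,\theta_0)-G(0,\theta)+G(0,\theta_0).$$
Then $K(0,\theta)=0$, the difference $G-K$ has rank at most two, and $L_o(\theta)+\sum_jK(o_j,\theta)$ does not depend on $o$.

### Proof of Lemma 1

(a) Fix $J=[-X,X]$. Let $\Delta_j$ be the maximum of $|\det(K(x_a,\theta_b))_{a,b\le j}|$ over $J^j\times\Theta^j$, with $\Delta_0=1$. If $\Delta_j>0$ is attained by the matrix $M$, the Schur complement
$$K(x,\theta)-K(x,\theta_\bullet)M^{-1}K(x_\bullet,\theta)$$
is a determinant of order $j+1$ divided by $\det M$. Hence
$$e_{j+2}(J)\le\Delta_{j+1}/\Delta_j. \tag{3}$$
Put $d=k+1$. If $\Delta_d=0$, applying (3) to the last nonzero $\Delta_j$ gives $e_{k+2}(J)=0$.

Otherwise let $M=(K(x_a,\theta_b))$ attain $\Delta_d$, and define the row vector $a(x)=K(x,\theta_\bullet)M^{-1}$. Then $a(0)=0$ and $a(x_i)$ is the $i$-th unit vector. By Cramer's rule and maximality, $\|a(x)\|_\infty\le1$ on $J$.

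Let $m=\lfloor n/d\rfloor$. For $y\in[0,m]^d$, let $o(y)$ consist of the observations
$$x_i\cdot\min\{1,\max\{0,y_i-l+1\}\},\qquad 1\le i\le d,\quad 1\le l\le m,$$
padded with zeros. This block depends continuously on $y$. The vector $\Sigma(y)=\sum_ja(o(y)_j)$ satisfies $\|\Sigma(y)-y\|_\infty\le d+1$, and equals $y$ when $y$ is integral.

If $o(y)$ and $o(y')$ have the same summary, the entries of $(\Sigma(y)-\Sigma(y'))M$ are at most $2\varepsilon$ in absolute value. Those of $M^{-1}$ are at most $\Delta_k/\Delta_d$. Thus
$$\|\Sigma(y)-\Sigma(y')\|_\infty\le2\varepsilon d\,\Delta_k/\Delta_d. \tag{4}$$
The boundary of the cube is a $k$-sphere. By the Borsuk–Ulam theorem it contains antipodal points $y,y'$ with the same summary, and these have $\|y-y'\|_\infty=m$. The left side of (4) is then at least $m-2d-2\ge n/(2d)$. Now (3) gives $e_{k+2}(J)\le4d^2\varepsilon/n$ for every $J$.

(b) Assume $e_k<\infty$. On $[-X,X]$ take an approximant with error at most $e_k+1/X$. The $k$ equations $\sum_jq_j\int v_i\,d\lambda_j=0$ have a solution with $\sum|q_j|=1$. It gives the bound $e_k+1/X$ on $[-X,X]$. Take a convergent subsequence of these solutions as $X\to\infty$. ∎

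### Proof of Lemma 2

Lemma 1(b), applied to point masses at $(0,e^{jh/k})$, gives
$$\sup_x\Big|\sum_{j=0}^kq_j\rho(e^{-jh/k}x)\Big|\le e_k. \tag{5}$$
Use one $k\ge1$ with $e_k<\infty$, and solve for the first term with $q_j\ne0$. This yields
$$\max_{|x|\le X}|\rho|\le C+C\max_{|x|\le e^{-h/k}X}|\rho|\qquad\text{for all }X.$$
So $\rho$ has polynomial growth. Its Fourier transform, with the convention $\hat g(\omega)=\int g(x)e^{-i\omega x}dx$, is a tempered distribution. As $\rho$ is real and not a polynomial, the support of $\hat\rho$ contains a positive point $e^{u_0}$.

Let $\chi$ be smooth and supported in $(e^{-h},e^h)$, with $\int|\chi|=1$. Put $\xi(\sigma)=\sigma\chi(\sigma)$ and
$$W(u)=\int\rho(e^{-u}y)\,\hat\xi(y)\,dy=\big\langle\hat\rho,\ \xi(e^{-u}\,\cdot)\big\rangle .$$
We can choose $\chi$ so that $W(u_0)\neq0$. The growth bound holds because $\hat\xi$ is a Schwartz function. Part (a) follows by putting $x=e^{-u}y$ in (5) and integrating against $\hat\xi$.

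For (b), let $\tilde\rho(x)=\int\chi(\sigma)\rho(x/\sigma)\,d\sigma$. By Fubini's theorem against test functions, its Fourier transform on $(0,\infty)$ is the smooth function
$$F(\omega)=\int\rho(y)\hat\xi(\omega y)\,dy=W(\log\omega)/\omega .$$
Polynomial growth of $\rho$ shows that $F$ and $F'$ are bounded on $[1,\infty)$.

Fix $u$ with $e^u\ge2\pi k/h^2$. For $0\le j\le k$ put
$$\omega_j=e^u+\frac{2\pi j}h,\qquad \sigma_j=\frac{e^u}{\omega_j}\in[e^{-h},1],\qquad G_j(x)=\frac1h\int_0^he^{i\omega_j\mu}\,\tilde\rho\Big(\frac{x-\mu}{\sigma_j}\Big)d\mu .$$
Each $G_j$ is the integral of $G$ against a measure on $\Theta$ of total variation at most 1. For $\omega>0$,
$$\hat G_j(\omega)=\sigma_jF(\sigma_j\omega)\cdot\frac1h\int_0^he^{i(\omega_j-\omega)\mu}d\mu .$$
In particular, $\hat G_j(\omega_l)=0$ for $l\ne j$, and $\hat G_j(\omega_j)=\sigma_jF(e^u)$.

Lemma 1(b) gives $g=\sum q_jG_j$ with $\sup|g|\le e_k$. Choose $l$ with $|q_l|\ge1/(k+1)$. Then
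$$|F(e^u)|\le e^h(k+1)\,|\hat g(\omega_l)| .$$
On $[2,\infty)$, the function $\hat g$ is Lipschitz with a constant independent of $k$ and $u$. Test it against a fixed smooth bump rescaled to have integral 1, centre $\omega_l$ and radius $\tau\le1$. The Fourier transform of this bump has $L^1$ norm $C/\tau$, so
$$|\hat g(\omega_l)|\le C\tau+Ce_k/\tau .$$
Take $\tau=\sqrt{e_k}$, or let $\tau\to0$ if $e_k=0$. Since $W(u)=e^uF(e^u)$ and $k+1\le e^u$, part (b) follows. ∎

### Proof of Lemma 3

Let $\lambda=1-1/D$ and $Z=Z_\tau$. Factor
$$Q(z)=c_0\prod_{i\le a}(z-z_i)\cdot V(z),\qquad V(z)=\prod_{i\le b}(1-y_iz),$$
where $|z_i|<\lambda$, $|y_i|\le1/\lambda\le2$ and $a+b\le k$. Then $1=\|Q\|\le|c_0|3^k$.

Suppose $Y(u)=O(e^{r|u|})$ and $Y_1=(Z-z_i)Y$ is bounded. Since $|z_i|e^{r\tau}<1$, iteration gives
$$Y(u)=\sum_{j\ge0}z_i^jY_1(u-(j+1)\tau),$$
and so $\sup|Y|\le D\sup|Y_1|$. Removing the $a$ factors in turn gives $\sup|V(Z)W|\le3^kD^a\eta$.

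Let $H$ consist of the terms of degree less than $Dk$ in the power series of $1/V$. That series is majorized by $(1-z/\lambda)^{-b}$. Evaluating the majorant at $\lambda^2$ and using $\lambda^D\ge\frac14$, we get
$$\|H\|\le\lambda^{-2Dk}(1-\lambda)^{-b}\le16^kD^b .$$
The polynomial $P=1-HV$ has terms only in degrees from $Dk$ to $(D+1)k$, and $\|P\|\le\|HV\|\le(48D)^k$. The lemma follows from $W=H(Z)V(Z)W+P(Z)W$. ∎

### Proof of Theorem 1

We first show that
$$e_k>e^{-Ak}\quad\text{for infinitely many }k, \tag{6}$$
$$e_k\ge\exp\big(-(2+o(1))\,k\log\log k\big). \tag{7}$$
Both are trivial if all $e_k$ exceed 1. Otherwise $e_k\le1$ for all large $k$, and we take $W$ from Lemma 2.

Suppose (6) fails, and put $m(U)=\sup_{u\ge U}|W(u)|$. Lemma 2(b) with $k=\lfloor h^2e^u/(2\pi)\rfloor$ gives $m(U)\le\exp(-ce^U)$ for large $U$. Lemma 2(a) and Lemma 3, with $D=\lceil1/h\rceil$ and $\tau=h/k$, give
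$$m(U-1)\le e^{Ak/4}\big(Ce^{-Ak}+m(U)\big)$$
for all large $k$ and all $U$. Hence there is $k_0$ such that, for $k\ge k_0$ and all $U$,
$$m(U)\le e^{-Ak}\ \Longrightarrow\ m(U-1)\le e^{-Ak/2}. \tag{8}$$
Fix $u$ and $k\ge k_0$. Because $e>2$, for large $i$ we have
$$m(u+i)\le\exp(-ce^{u+i})\le\exp(-A2^ik).$$
Applying (8) $i$ times gives $m(u)\le e^{-Ak}$. As $u$ and $k$ were arbitrary, $W\equiv0$. This contradiction proves (6).

For (7), fix $u$ with $W(u)\ne0$, and take $\tau=h/k$ and
$$D=\big\lceil(\log(2\pi k/h^2)-u)/h\big\rceil=O(\log k).$$
Lemma 3 applies for large $k$, since $1/D>rh/k$. The points in its maximum lie between $\log(2\pi k/h^2)$ and $\log(2\pi k/h^2)+2h$. Lemma 2 therefore gives $|W(u)|\le(48D)^kCk^2\sqrt{e_k}$, which is (7).

(a) Take a large $k$ with $e_{k+2}>e^{-A(k+2)}$, and let $n=\lceil4(k+1)^2\varepsilon e^{A(k+2)}\rceil$. Lemma 1(a) gives $\kappa(n)>k$, while $\log n=(A+o(1))k$.

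(b) Fix $0<c<\frac12$ and let $k=\lfloor c\log n/\log\log\log n\rfloor$. By (7), $e_{k+2}\ge n^{-2c-o(1)}$. Lemma 1(a) gives $\kappa(n)>k$ for large $n$.

(c) Take $k$ as in (a), an interval $J$ with $e_{k+2}(J)>e^{-A(k+2)}$, and $n=\lceil e^{2Ak}\rceil$. Use the blocks $o(y)$ of Lemma 1 with integral $y$. By (3) and (4), blocks with the same code have $\|y-y'\|_\infty\le2\varepsilon de^{A(k+2)}$. The number of codes is thus at least
$$\Big(\frac{\lfloor n/d\rfloor}{1+2\varepsilon de^{A(k+2)}}\Big)^d=e^{(A+o(1))k^2}=\exp\Big(\frac{1+o(1)}{4A}\log^2n\Big).\qquad∎$$

### Proof of Theorem 2

For a closed rectangle $E\subset\mathbb H$, let
$$\beta_m(E)=\min_{\zeta_1,\dots,\zeta_m\in E}\ \max_{z\in E}\prod_{i\le m}|b_{\zeta_i}(z)| .$$
We use the classical theorem that $\beta_m(E)^{1/m}\to1/R(E)$, the hyperbolic capacity of $E$ [15]. Its connection with widths of analytic functions is developed in [16].

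*Upper bound.* Take minimizing points and put $B_i=b_{\zeta_1}\cdots b_{\zeta_i}$. Telescoping (1) gives the Takenaka–Malmquist expansion
$$\frac1{x-z}=\sum_{i=1}^m\frac1{(x-\zeta_i)B_{i-1}(x)}\cdot\frac{(\zeta_i-\bar\zeta_i)B_{i-1}(z)}{z-\bar\zeta_i}+\frac{B_m(z)}{B_m(x)(x-z)} .$$
The last term is at most $C\beta_m(E)$ in modulus on $\mathbb R\times E$. Integrate in $z$ along the segment from a fixed point of $E$, and take real parts. This gives an approximant to $G$ of rank $2m+2$ with error $C\beta_m(E)$. Hence $\kappa(n)\le(2/\log R+o(1))\log n$.

*Lower bound.* Let $E'$ be the rectangle of points of $E$ at distance at least $r$ from its boundary, for small $r>0$. Choose $\zeta_1,\dots,\zeta_m\in E'$ maximizing $\prod_{i<j}|b_{\zeta_i}(\zeta_j)|$, and let $B^{(j)}=\prod_{i\ne j}b_{\zeta_i}$. The points are distinct. Since $|b_\zeta(z)|$ is symmetric in $\zeta$ and $z$, maximality gives
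$$|B^{(j)}(\zeta_j)|=\max_{E'}|B^{(j)}|\ge\beta_{m-1}(E').$$
Expanding the logarithm shows that
$$\frac1{2\pi}\int_0^{2\pi}e^{-i\phi}\log|x-\zeta_j-re^{i\phi}|\,d\phi=-\frac r{2(x-\zeta_j)} .$$
Apply Lemma 1(b) to these $m$ circle measures and their conjugates. We obtain
$$g(x)=\sum_j\Big(\frac{q_j}{x-\zeta_j}+\frac{q_j'}{x-\bar\zeta_j}\Big),\qquad\sum_j(|q_j|+|q_j'|)=1,$$
within $Ce_{2m-1}$ of a constant on $\mathbb R$. As $g$ vanishes at infinity, $\sup|g|\le Ce_{2m-1}$.

After conjugating $g$ if necessary, some $|q_j|\ge1/(2m)$. By residues,
$$\int_{\mathbb R}\frac{g(x)B^{(j)}(x)}{(x-\bar\zeta_j)^2}\,dx=\frac{2\pi i\,q_jB^{(j)}(\zeta_j)}{(\zeta_j-\bar\zeta_j)^2}.$$
Thus $e_{2m-1}\ge c\,\beta_{m-1}(E')/m$. Lemma 1(a) gives $\kappa(n)\ge(2/\log R(E')-o(1))\log n$. Finally, $R(E')\to R(E)$ as $r\to0$, by continuity of the conformal modulus. ∎

### Proof of Theorem 3

Let $C_0$ be the space of continuous real functions vanishing at infinity, with the uniform norm. For $j\ge3$, let $U_j$ consist of those $g\in C_0$ for which, for some $t\ge j$, the function $g((x-\mu)/\sigma)$ has an approximant on $\mathbb R\times\Theta$ of rank at most $43t/\log\log t$ and error less than $e^{-t}$. Each $U_j$ is open. We show that it is dense.

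For complex polynomials $p$, the functions
$$g(x)=\operatorname{Re}\int_0^\infty e^{i\omega x}p(\omega)e^{-\omega}d\omega$$
are the real parts of polynomials in $1/(1-ix)$ without constant term. Under $x\mapsto(1+ix)/(1-ix)$ they become the real trigonometric polynomials vanishing at $-1$. They are therefore dense in $C_0$.

Fix such a $g$. For a large integer $d$, put $M=2^{d^3}$, $y=\omega^{1/d}$ and
$$\chi(y)=e^{-My}\sum_{l\le2M}\frac{(My)^l}{l!}\le\min\{1,\ 4^Me^{-My/2}\}.$$
Define $g_d$ by inserting the factor $\chi(y)$ into the integral. For fixed $\omega>0$ we have $y\to1$ as $d\to\infty$, so $\chi(y)\to1$ by the law of large numbers for Poisson variables. Dominated convergence gives $g_d\to g$ uniformly. Also $g_d\in C_0$, by the Riemann–Lebesgue lemma.

With $\lambda=\sigma^{1/d}=1+O(1/d)$, a change of variables gives
$$g_d\Big(\frac{x-\mu}\sigma\Big)=\operatorname{Re}\int_0^\infty e^{i\omega x-My}\,\sigma p(\sigma\omega)\,\Big[e^{-(\sigma+i\mu)\omega}\Big]\Big[e^{-M(\lambda-1)y}\Big]\sum_{l\le2M}\frac{(M\lambda y)^l}{l!}\,d\omega .$$
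By the bound on $\chi$, the range $y>4d$ contributes $O(e^{-dM})$. On the remaining range, $\omega\le(4d)^d$ and $|M(\lambda-1)y|=O(M)$.

The first $s$ terms of the series for $e^v$ have error at most $e^{|v|}(e|v|/s)^s$. Keep $\lceil M/d\rceil$ terms in the first bracket and $\lceil3dM/\log d\rceil$ in the second. For large $d$, each error is at most $e^{-2dM}$. The brackets, the product of the other factors, and the length of the range are each at most $e^{O(M)}$. So the total error is less than $e^{-t}$, where $t=dM/2$.

The new integrand is $e^{i\omega x-My}$ times a polynomial in $y$ of degree at most $3dM/\log d+O(M)$, whose coefficients depend only on $\theta$. The resulting real rank is at most $7dM/\log d$. Since $\log\log t\sim3\log d$, this is at most $43t/\log\log t$. Thus $g_d\in U_j$ for large $d$.

By Baire's theorem, $\bigcap_jU_j$ contains some $g$ with $0<\sup|g|<\delta/2$. Take $f\propto e^{-x^2/2-g(x)}$, whose logarithm is not a polynomial. The quadratic part adds at most three to the rank. The bound follows at $n=\lfloor\varepsilon e^t/2\rfloor$, for arbitrarily large $t$. ∎

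### Proof of Theorem 4

(a) We first find a curve of parameters on which $G(x(u),\theta(a))=\varphi(u-a)$, where $\varphi$ satisfies no nontrivial homogeneous linear differential equation with constant coefficients, in the sense of distributions. If $\rho$ satisfies none, take $x(u)=u$ and $\theta(a)=(a,1)$. Otherwise $\rho$ is entire, say $\rho(x)=\sum c_lx^l$, with infinitely many $c_l\neq0$. Then $\varphi(u)=\sum c_le^{lu}$ satisfies none, and we take $x(u)=e^u$ and $\theta(a)=(0,e^a)$.

Let $k=2tw$. The distributions $\varphi'',\dots,\varphi^{(k+1)}$ are linearly independent. So there are real test functions $\chi_1,\dots,\chi_k$ of integral zero for which the smooth functions
$$\Phi_i(a)=\int\chi_i(u)K(x(u),\theta(a))\,du$$
equal $a^i+O(a^{k+1})$. For small $\eta>0$ and $0=a_0<a_1<\dots<a_k\le\eta$, the matrix of divided differences $\Phi_i[a_0,\dots,a_j]$ is close to the identity. Newton's interpolation formula then gives
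$$|\det(\Phi_i(a_j))_{1\le i,j\le k}|\ge\tfrac12\prod_{0\le i<j\le k}(a_j-a_i).$$

Choose $X$ so that $|x(u)|\le X$ on the supports of the $\chi_i$. Let $p=ks^t$ and $\Gamma=\{\eta/p,2\eta/p,\dots,\eta\}$. By multilinearity of the determinant, each $k$-subset $I\subset\Gamma$ has points $x_{I,1},\dots,x_{I,k}\in[-X,X]$ such that
$$M_I=\big(K(x_{I,i},\theta(a))\big)_{i\le k,\,a\in I}\quad\text{satisfies}\quad|\det M_I|\ge cp^{-k^2}.$$

If $p^k>\sqrt n$, the claim already holds. Otherwise let $m=\lfloor n/(kp^k)\rfloor$. Form a random block with $y_{I,i}$ copies of each $x_{I,i}$, padded with zeros, where the $y_{I,i}$ are independent and uniform on $\{1,\dots,m\}$.

Fix $I$ and $v\in\mathbb R^I$, and condition on the multiplicities for the other subsets. The event that $|L_o(\theta(a))-v_a|\le\varepsilon$ for all $a\in I$ confines $y_IM_I$ to a cube of side $2\varepsilon$. The corresponding parallelepipeds $(y_I+[0,1)^k)M_I$ are disjoint, have volume $|\det M_I|$, and lie in a cube of bounded side. So the event has probability at most $Cp^{k^2}m^{-k}$.

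There are at most $s^t$ address sequences. For every block, some $k$ queries in $\Gamma$ therefore read the same cells in the same order. Their answers are determined by the set $I$ of these queries and by the contents read, for which there are at most $n^{tw}$ possibilities. A union bound gives
$$1\le Cp^kn^{tw}p^{k^2}m^{-k}\le Cp^{3k^2}n^{-k/2}.$$
Hence $ks^t=p\ge cn^{1/(6k)}$, which is the claim.

(b) Choose $O(n^\alpha)$ centres $\zeta$ on a grid of mesh $O(n^{-\alpha/2})$ in $E$. For each centre store $L_o$ at that parameter, together with the first $\lceil2/\alpha\rceil$ moments in (2). All these numbers are $O(n)$, so $O(\log n)$ bits each make the rounding error negligible. Answer a query $z$ from the nearest centre. There $|b_\zeta(z)|=O(n^{-\alpha/2})$, so the truncation error in (2) tends to zero. ∎

## References

1. Mahmud MP, Schliep A: **Fast MCMC sampling for hidden Markov models to determine copy number variations.** *BMC Bioinformatics* 2011, 12:428.
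2. Wiedenhoeft J, Brugel E, Schliep A: **Fast Bayesian inference of copy number variants using hidden Markov models with wavelet compression.** *PLoS Comput Biol* 2016, 12:e1004871.
3. Shah SP, et al.: **Integrating copy number polymorphisms into array CGH analysis using a robust HMM.** *Bioinformatics* 2006, 22:e431-e439.
4. Koopman BO: **On distributions admitting a sufficient statistic.** *Trans Amer Math Soc* 1936, 39:399-409.
5. Pitman EJG: **Sufficient statistics and intrinsic accuracy.** *Proc Cambridge Philos Soc* 1936, 32:567-579.
6. Dynkin EB: **Necessary and sufficient statistics for a family of probability distributions.** *Uspekhi Mat Nauk* 1951, 6(1):68-90.
7. Huggins JH, Adams RP, Broderick T: **PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference.** *NIPS* 2017; arXiv:1709.09216.
8. Hayashi M, Tan VYF: **Minimum rates of approximate sufficient statistics.** *IEEE Trans Inf Theory* 2018, 64:875-888; arXiv:1612.02542.
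9. DeVore RA, Howard R, Micchelli C: **Optimal nonlinear approximation.** *Manuscripta Math* 1989, 63:469-478.
10. Goreinov SA, Tyrtyshnikov EE: **The maximal-volume concept in approximation by low-rank matrices.** *Contemp Math* 2001, 280:47-51.
11. Turán P: *On a New Method of Analysis and Its Applications.* Wiley; 1984.
12. McCullagh P: **Möbius transformation and Cauchy parameter estimation.** *Ann Statist* 1996, 24:787-808.
13. Yao AC: **Should tables be sorted?** *J ACM* 1981, 28:615-628.
14. Goodman R: **Analytic and entire vectors for representations of Lie groups.** *Trans Amer Math Soc* 1969, 143:55-76.
15. Tsuji M: *Potential Theory in Modern Function Theory.* Maruzen; 1959, Chapter III.
16. Fisher SD, Micchelli CA: **The n-width of sets of analytic functions.** *Duke Math J* 1980, 47:789-801.
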